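# Prompts, Paths, and Lipschitz Constants: A Two-Step Proof of the ICL Generalization Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

In-context learning (ICL) asks a pretrained model to answer prompts it has never seen. Tong, Zeng and Zhang bound the loss on such a prompt in terms of the pretraining loss, a Lipschitz constant along a path to the pretraining domain, and the fraction of that path covered by pretraining. Their proof combines Bernstein approximation with the Remez inequality. We prove their formal theorem, with identical constants, by one application of its Lipschitz hypothesis and the inequality $1+n\ge 2\sqrt n$. A small refinement gives the best possible bound in the same three parameters. We also examine the informal version of the theorem, which has no additive term. It holds when the pretraining loss is positive and the hidden constant may depend on that loss. It fails when the constant may depend only on the Lipschitz constants and the distribution shift.

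## 1 Introduction

A language model can often perform a task after reading a few solved examples in its prompt (Brown et al., 2020). Since the prompt is usually new, a theory of ICL has to explain how accuracy on pretraining prompts carries over to other prompts.

The main theorem of Tong, Zeng and Zhang (2026a), cited below as TZZ, gives such a guarantee without restricting the architecture. It is stated informally as their Theorem 2.3 and formally as their Theorem C.5. Their proof, the only one we know of, restricts the loss to a segment and replaces it by a Bernstein polynomial (Lorentz, 1986). It then extrapolates the polynomial by the Remez inequality (Remez, 1936) and returns to the loss, paying the approximation error twice.

Meanwhile, a Lipschitz function can be compared at two points directly. This estimate is classical (McShane, 1934), and the same authors use it in later work on a different ICL model (Tong et al., 2026b, Appendix D.1). Our observation is that it already implies the formal theorem of TZZ, for every polynomial degree at once.

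**Our Contributions.**

- **Proving the Bound without Approximation Theory.** We derive both inequalities of Theorem C.5 of TZZ in two one-line steps. The proof uses no auxiliary function, lemma or cited result (Section 2).
- **Determining the Exact Effect of Coverage.** We find the optimal bound in the same parameters. It is linear in the Lipschitz constant and does not amplify the pretraining loss (Section 3).
- **Characterizing When the Additive Term Can Be Dropped.** We prove two precise versions of the informal statement, and we show that its uniform version does not follow from the assumptions (Section 4).

## 2 Lipschitz Control of the ICL Loss

### 2.1 Background

We work in the setting of TZZ (Appendix C). Prompts are padded to a common length and identified with their embeddings in a normed vector space. Given a pretrained model $M$ and a target model $M_\star$, the *ICL loss* is
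$$
\ell(z):=|M(z)-M_\star(z)|\ge 0 .
$$
Let $D_0$ be the pretraining domain, and write
$$
S:=\sup_{\tilde z\in D_0}\ell(\tilde z)
$$
for the *pretraining loss*. We take $S<\infty$, since otherwise there is nothing to prove.

Fix a test prompt $z\notin D_0$ and a pretraining prompt $z'\in D_0$. Join them by the path $\gamma(t)=z'+t(z-z')$, $t\in[0,1]$.

**Assumption 2.1 (Lipschitz loss on the path).** There is a constant $0\le L_{z,z'}<\infty$ such that
$$
|\ell(a)-\ell(b)|\le L_{z,z'}\|a-b\|\qquad\text{for all }a,b\in\gamma([0,1]).
$$

**Assumption 2.2 (Positive coverage).** The set $E_\gamma:=\{t\in[0,1]:\gamma(t)\in D_0\}$ has Lebesgue measure $\mu_\gamma>0$.

Both assumptions are contained in the hypotheses of Theorem C.5 of TZZ, where the Lipschitz condition is imposed on a compact set containing the path. The constants of that theorem are
$$
l_\gamma:=L_{z,z'}\|z-z'\|,\qquad
A_\gamma:=\frac{4\operatorname{mes}([0,1])}{\operatorname{mes}(E_\gamma)}=\frac{4}{\mu_\gamma}\ge 4 .
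$$

### 2.2 The Generalization Bound

**Theorem 2.3 (ICL Generalization Bound; TZZ, Theorem C.5).** *Under Assumptions 2.1 and 2.2, for every integer $n\ge1$,*
$$
\ell(z)\le A_\gamma^{n}S+\bigl(1+A_\gamma^{n}\bigr)\frac{l_\gamma}{2\sqrt n}. \tag{1}
$$
*In particular,*
$$
\ell(z)\le A_\gamma^{\lceil l_\gamma^2\rceil}S+\frac{1+A_\gamma^{\lceil l_\gamma^2\rceil}}{2}. \tag{2}
$$

*Proof.*

*Step 1: Compare the endpoints.* Since $z'\in D_0$, Assumption 2.1 gives
$$
\ell(z)\le \ell(z')+L_{z,z'}\|z-z'\|\le S+l_\gamma. \tag{3}
$$

*Step 2: Compare the coefficients.* The coefficients of $S$ and $l_\gamma$ in (1) are both at least $1$, because
$$
A_\gamma^n\ge1,\qquad 1+A_\gamma^n\ge 1+4^n\ge 1+n\ge 2\sqrt n .
$$

Hence (3) implies (1). For (2), take $n=\lceil l_\gamma^2\rceil$, so that $l_\gamma/\sqrt n\le1$. If $l_\gamma=0$, then (2) follows directly from (3). $\square$

**Remark 2.4.** The proof uses the Lipschitz inequality only for the pair $(z,z')$, and it uses coverage only to define $A_\gamma$. Thus (3) also holds for a Lipschitz loss on a finite metric space of token sequences. This matters because a finite pretraining set has $\mu_\gamma=0$ on every segment, so the Remez inequality gives no information about it.

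## 3 The Exact Effect of Pretraining Coverage

Step 1 compares $z$ with the far end of the path. Comparing it with the closest pretraining prompts on the path gives the optimal bound.

**Theorem 3.1 (Sharp ICL Generalization Bound).** *Under Assumptions 2.1 and 2.2,*
$$
\ell(z)\le S+(1-\mu_\gamma)\,l_\gamma. \tag{4}
$$
*For any prescribed values $S\ge0$, $l_\gamma\ge0$ and $\mu_\gamma\in(0,1]$, some instance satisfying the assumptions attains equality.*

The reason is that a subset of $[0,1]$ of measure $\mu_\gamma$ lies at distance at most $1-\mu_\gamma$ from the point $1$. The proof is in Appendix C.

Theorem 3.1 keeps the three factors identified by TZZ: (i) the intrinsic capability of the model, through $S$; (ii) the quality of the demonstrations, through $l_\gamma$; and (iii) the distribution shift, through $\mu_\gamma$. The first enters with coefficient one. The other two enter through a single product, which is the most the loss can grow over the uncovered part of the path.

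For example, let $S=0.01$, $l_\gamma=2$ and $\mu_\gamma=1/2$. Then (2) gives $2089.46$, and (1) with $n=1$ gives $9.08$. Inequality (4) gives $1.01$, which is attained.

## 4 The Multiplicative Form of the Bound

### 4.1 Problem Setup

The informal Theorem 2.3 of TZZ reads
$$
\ell(z)\le O\bigl(\kappa^{L^2}\bigr)\,S, \tag{5}
$$
where $\kappa>1$ measures distribution shift and $L$ is an effective Lipschitz parameter of the best path. The additive term of the formal theorem does not appear, so the meaning of (5) depends on what the $O(\cdot)$ hides. We set
$$
L:=\inf_{z'} l_\gamma,
$$
where $z'$ ranges over the points of $D_0$ satisfying Assumption 2.1, each with its smallest Lipschitz constant. We suppose that at least one such point exists.

### 4.2 When the Additive Term Can Be Absorbed

**Corollary 4.1 (Multiplicative Bounds).** *Let $S>0$ and $\kappa\ge e$, for instance $\kappa=A_\gamma$. Then*
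$$
\ell(z)\le\Bigl(1+\frac1S\Bigr)\kappa^{L^2}S
\qquad\text{and}\qquad
\ell(z)\le 2\,\kappa^{(L/S)^2}S .
$$

The first inequality is (5) with a constant that depends only on the pretraining loss, and so is the same for all test prompts. The second is (5) with an absolute constant, when the Lipschitz parameter is measured in units of the pretraining loss.

### 4.3 When the Additive Term Cannot Be Absorbed

**Theorem 4.2 (No Uniform Multiplicative Bound).** *Take the prompt domain $[0,1]$, with $D_0=[0,1/2]$ and $z=1$. Consider nonnegative losses whose smallest Lipschitz constant on $[z',1]$ equals $1$ for every $z'\in D_0$.*

1. *One such loss has $S=0$ and $\ell(z)=1/2$.*
2. *Among such losses that are real analytic and have $S>0$, the ratio $\ell(z)/S$ is unbounded.*

All these losses satisfy Assumptions 2.1 and 2.2 with $z'=0$, and they share the same paths, coverage and Lipschitz constants. Hence no finite factor depending only on those data can replace $O(\kappa^{L^2})$ in (5). The examples are a single ReLU unit and a softmax average of two values. They show what the assumptions permit, and make no claim about any particular trained model. Both results of this section are proved in Appendix D.

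**Remark 4.3.** The chain-of-thought analysis of TZZ invokes the multiplicative form at each reasoning step (their Lemma E.4). By Theorem 4.2, that form requires more than the Lipschitz and coverage conditions. Under those conditions alone, the optimal estimate for a single step is (4).

## 5 Conclusion

The ICL generalization bound of TZZ follows from comparing the test prompt with one pretraining prompt. Choosing that prompt as close as the path allows gives $\ell(z)\le S+(1-\mu_\gamma)l_\gamma$, which cannot be improved in these parameters. A guarantee that tends to zero with the pretraining loss, at a fixed positive shift and Lipschitz constant, must therefore use further properties of the model.

## Appendix A: List of Notations

- $\ell$: ICL loss, written $\ell_{\mathrm{ICL}}$ in TZZ.
- $D_0$, $S$: pretraining domain, and the supremum of $\ell$ over it.
- $\gamma$: segment from a pretraining prompt $z'$ to the test prompt $z$.
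- $L_{z,z'}$, $l_\gamma$: Lipschitz constant on the segment, and its product with the segment's length.
- $L$: infimum of $l_\gamma$ over pretraining prompts.
- $E_\gamma$, $\mu_\gamma$, $A_\gamma$: covered part of $[0,1]$, its measure, and $4/\mu_\gamma$.

## Appendix B: Related Work

**Pathwise bounds for ICL.** The setting, the statement of Theorem 2.3 and its interpretation through three factors are due to TZZ. The closest argument to ours is in their later paper (Tong et al., 2026b, Appendix D.1). There, the discrepancy between a model and a reference predictor is carried from a supported prompt to a test prompt using Lipschitz constants and the length of a path. That is the idea of our Step 1, applied to instructions outside the pretraining support. We are not aware of an earlier derivation of (1) and (2) from it.

**Lipschitz extrapolation is classical.** We claim no novelty for inequality (3). It underlies the extension theorem of McShane (1934), and the extremal function in Appendix C is the largest Lipschitz extension of a constant. Error bounds based on the distance to the nearest data point are also standard in learning theory. See Beck et al. (2019, Lemma 3.1) and Ataei et al. (2025, Section IV). Theorem 3.1 expresses this principle in the parameters of TZZ.

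**Remez inequalities with a remainder.** Yomdin (2013) extends the Remez inequality to smooth functions by adding a remainder controlled by derivatives. Marbach (2026, Lemma A.1) gives a one-dimensional version whose remainder is $\sup|f^{(n+1)}|/(n+1)!$. In such results a higher degree can help, because the remainder can decay quickly. In (1) the approximation error decays only like $n^{-1/2}$ and is multiplied by at least $4^n$. This is why Step 2 works for every $n$.

## Appendix C: Proof of Theorem 3.1

**Step 1: The upper bound.** For every $t\in E_\gamma$, Assumption 2.1 gives
$$
\ell(z)\le \ell(\gamma(t))+L_{z,z'}\|z-\gamma(t)\|\le S+(1-t)\,l_\gamma .
$$
Taking the infimum over $t\in E_\gamma$ yields $\ell(z)\le S+(1-\sup E_\gamma)\,l_\gamma$. Since $E_\gamma\subset[0,\sup E_\gamma]$, we have $\mu_\gamma\le\sup E_\gamma$, and (4) follows.

**Step 2: Equality.** Fix $s,l\ge0$ and $\mu\in(0,1]$. On the prompt domain $[0,1]$, let $D_0=[0,\mu)$, $z'=0$ and $z=1$. Take $M_\star=0$ and
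$$
M(u)=s+l\max\{u-\mu,\,0\}.
$$
Then $\ell=M$ is $l$-Lipschitz, so the assumptions hold with $S=s$, $l_\gamma=l$ and $\mu_\gamma=\mu$. Moreover, $\ell(z)=s+(1-\mu)l$. $\square$

## Appendix D: Proofs of Corollary 4.1 and Theorem 4.2

### D.1 Proof of Corollary 4.1

Inequality (3) does not use Assumption 2.2, so taking its infimum over $z'$ gives $\ell(z)\le S+L$. For $x\ge0$,
$$
\max\{1,x\}\le 1+x^2\le e^{x^2}\le\kappa^{x^2}.
$$
With $x=L$, this gives $S+L\le(S+1)\kappa^{L^2}$, which is the first claim. With $x=L/S$, it gives $S+L=(1+x)S\le2\kappa^{x^2}S$, which is the second. $\square$

### D.2 Proof of Theorem 4.2

In both parts we take $M_\star=0$ and $M\ge0$, so that $\ell=M$.

For part 1, let $M(u)=\max\{u-1/2,\,0\}$. It vanishes on $D_0$, has slope $1$ on $[1/2,1]$, and satisfies $M(1)=1/2$.

For part 2, let $\sigma(v)=e^v/(1+e^v)$, and for $k>0$ define
$$
M_k(u)=\frac4k\,\sigma\bigl(k(u-1)\bigr).
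$$
This is the softmax average of the values $4/k$ and $0$ with scores $k(u-1)$ and $0$. It is positive, increasing and real analytic.

Since $\sigma'=\sigma(1-\sigma)\le1/4$, with equality at $0$, we have $0<M_k'\le1$ and $M_k'(1)=1$. The smallest Lipschitz constant of $M_k$ on each interval $[z',1]$ with $z'\in D_0$ is therefore exactly $1$. Finally,
$$
\ell(z)=\frac2k,\qquad S=M_k(1/2)=\frac{4}{k\,(1+e^{k/2})}>0,
$$
so $\ell(z)/S=(1+e^{k/2})/2\to\infty$ as $k\to\infty$. $\square$
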